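# On the Number of Tasks a Curriculum Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multitask linear regression with well-conditioned covariates, the best curriculum gains only a constant factor over the best single task. We determine how far this conclusion extends when the covariances have condition number $\kappa$. If all tasks share one covariance in dimension $d$, using only $s$ tasks costs a factor $\min\{\kappa,d\}^{1/s}$ in the worst case, for each fixed $s$. A constant factor requires $\Theta(\log\min\{\kappa,d\})$ tasks. Under covariate shift the cost is $\Theta(\kappa/s)$ for all $s\le\kappa/\log(2\kappa)$. The lower bounds hold for every estimator and every adaptive scheduler. Finally, we construct an instance in which all transfer distances are known, yet an adaptive scheduler beats every curriculum fixed in advance by a factor $\kappa^{1/4}/\log\kappa$. No such gap is possible when the covariances commute.

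## 1 Introduction

A learner who may draw $N$ observations from several related tasks must decide how to divide them. Xu and Tewari (2022) formalized this side of curriculum learning for linear regression. Task $t$ has noise variance $\sigma_t^2$, and its parameter lies within distance $Q_t$ of the target's. They gave an oracle lower bound of order $\min_t\{Q_t^2+d\sigma_t^2/N\}$, which is attained by spending the whole budget on one task. In this picture, designing a curriculum amounts to selecting a task.

Curricula in practice have many stages, and their covariates are often ill-conditioned. The analysis above treats the condition number $\kappa$ as a constant. We keep the same model and ask how much is lost by using only $s$ tasks, as a function of $\kappa$.

The answer depends on whether the tasks share a covariance. If they do, the loss is governed by $\min\{\kappa,d\}^{1/s}$, and the extremal instance is a sequence of tasks from easy to hard (Theorem 1). Two tasks can then beat one by a factor of order $d$. If they do not, the loss decays only as $\kappa/s$, so exponentially more tasks are needed (Theorem 2). With non-commuting covariances, the best fixed curriculum can also be polynomially worse than an adaptive one (Theorem 3).

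## 2 Background

**Single-task benchmarks.** Xu and Tewari (2022) build on the two-task lower bound of Kalan et al. (2020). Cohen et al. (2024) study unknown distances and compare against oracles that select one source. Chakraborty and Maity (2026) find the oracle rate for many sources with given sample sizes in an isotropic model, where a scalar-weighted average is optimal.

**Anisotropic transfer.** The closest work is Zhang et al. (2022). For one source and given sample sizes, they show that direction-wise interpolation is minimax up to a constant, under a commutativity condition on the metric. For several sources their bounds differ by condition-number factors. Our Lemma 1 extends their saddle-point calculation to many sources with a free allocation. Wu et al. (2026) characterize the minimax error of combining datasets of given sizes under an ellipsoid constraint. To our knowledge, the number of tasks needed for near-optimality has not been determined before.

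**Techniques.** Our first construction follows the multilevel principle of using accurate, expensive data for few degrees of freedom (Giles, 2008; Haji-Ali et al., 2020). Near-optimality of linear estimators goes back to Donoho et al. (1990). Juditsky and Nemirovski (2018) prove it up to a logarithm of the number of constraints, whereas we need a bound free of the number of tasks.

We also use Assouad's method, the van Trees inequality (Gill and Levit, 1995), the equivalence argument of optimal design (Kiefer, 1974), Maurey's sampling argument (Pisier, 1981) and Gaussian smoothing (Nesterov and Spokoiny, 2017). Heinrich (2024) found polynomial gains from randomized adaptivity in a different linear problem, parametric integration.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$.

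## 3 Linear Regression with a Shared Covariance

### 3.1 Formulations

An observation from task $t\in[T]$ is a pair $(X,Y)$ with
$$Y=X^\top\theta_t+\epsilon,\qquad X\sim\mathcal N(0,\Sigma_t),\qquad \epsilon\sim\mathcal N(0,\sigma_t^2),$$
where $\epsilon$ is independent of $X$ and $\sigma_t>0$. Task $T$ is the target, and the excess risk of $\hat\theta$ is $\|\hat\theta-\theta_T\|_{\Sigma_T}^2$. The parameters range over
$$\Theta(Q)=\{\theta:\|\theta_t-\theta_T\|\le Q_t\text{ for all }t\},\qquad Q_T=0.$$
After rescaling, the coverage assumption of Xu and Tewari takes the following form.

**Assumption 1.** $I\preceq\Sigma_t\preceq\kappa I$ for all $t$.

An *instance* consists of $N$ and the triples $(Q_t,\sigma_t,\Sigma_t)$. It is known to the learner.

**Curricula and schedulers.** A *fixed curriculum* chooses sample counts summing to $N$, possibly at random, before seeing data. An *adaptive scheduler* chooses each task using past observations and private randomness.

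Let $R_s$ be the minimax expected excess risk over $\Theta(Q)$, among all estimators and fixed curricula that use at most $s$ distinct tasks. Let $\tilde R_s\le R_s$ be its analogue for adaptive schedulers. Without the limit on $s$, we write $R$ and $\tilde R$.

We call $R$ the oracle rate. Equation (1) of Xu and Tewari formally lets the counts depend on $\theta$, so that the counts themselves could carry information. Their proof treats the counts as fixed, and we adopt that reading.

**Goal.** We bound $R_s/R$ over instances with $N\ge2s(d+2)$. This condition leaves room for ordinary least squares (OLS) on $s$ tasks.

### 3.2 The rate with $s$ tasks

Let $\Gamma^{\rm sh}_s(\kappa,d)$ be the supremum of $R_s/R$ over such instances of dimension at most $d$ with $\Sigma_1=\dots=\Sigma_T$.

**Theorem 1.** *Let $\gamma=\min\{\kappa,d\}^{1/s}$. Then*
$$\frac{\gamma}{\min\{s,\,1+\log\gamma\}^3}\ \lesssim\ \Gamma_s^{\rm sh}(\kappa,d)\ \lesssim\ \gamma .$$
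*The lower bound also holds for $\tilde R_s/R$, and the upper bound also holds for $R_s/\tilde R$.*

Thus, for every $G$ above a universal constant, the number of tasks necessary and sufficient to come within a factor $G$ of the oracle is
$$\Theta\Big(1+\frac{\log\min\{\kappa,d\}}{\log G}\Big).$$

**Proof highlights.** The lower bound uses a *ladder* of $T=n$ tasks with an integer ratio $g\ge2$. The coordinates form blocks $D_1,\dots,D_n$, the covariance is diagonal, and
$$|D_k|=g^{n-k},\qquad \Sigma_{ii}=g^{k-1}\ \ (i\in D_k),\qquad \sigma_k^2=\frac{Ng^{k-n}}{n},\qquad Q_k^2=g^{1-k}\ \ (k<n).\tag{1}$$
Later tasks are noisier and closer to the target. Only task $k$ suits block $k$, since earlier tasks are too biased for it and later tasks are too noisy. Omitting a task therefore costs a factor of order $g$ on its block. For the upper bound, we divide either the distances or the noise levels into $s$ geometric ranges and keep one task from each. The proofs are in Appendices A and C.

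**Pooling.** This gain cannot be obtained by tuning a data mixture.

**Proposition 1.** *Suppose the covariance is shared and $N\ge2(d+2)$. For any deterministic sample counts and nonnegative task weights, weighted least squares on the pooled data has worst-case risk at least $R_1/4$, whenever it is well defined.*

## 4 Linear Regression under Covariate Shift

### 4.1 The rate with $s$ tasks

Let $\Gamma_s(\kappa)$ be the supremum of $R_s/R$ over all instances satisfying Assumption 1 and $N\ge2s(d+2)$, with arbitrary $d$ and $T$.

**Theorem 2.** *For all $s$ and $\kappa$,*
$$1+\frac\kappa s\ \lesssim\ \Gamma_s(\kappa)\ \lesssim\ \frac\kappa s+\log(2\kappa).$$
*The lower bound holds for $\tilde R_s/R$ on instances with diagonal covariances. Whenever the covariances commute, $R_s\lesssim(1+\kappa/s)\tilde R$.*

In particular, $\Theta(\kappa)$ tasks are necessary and sufficient for a constant factor in the commuting case.

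### 4.2 Lower bounding the oracle rate

To bound $R_s/R$ from above, we need a lower bound on $R$ for every instance. Put
$$H=\Sigma_T,\qquad v_t=\sigma_t^2/N,\qquad C_t=v_t\Sigma_t^{-1},$$
so that $(v_t/\kappa)I\preceq C_t\preceq v_tI$.

Let $F$ be a matrix with $d$ columns, and let $\beta,\nu>0$. A *$(\beta,\nu)$-plan for $F$* is a distribution $p$ on tasks together with matrices $W_t$ such that, for $t\sim p$,
$$\mathbb E_pW_t=F,\qquad \|\mathbb E_p\,Q_t^2W_tW_t^\top\|\le\beta^2,\qquad \mathbb E_p\|W_tC_t^{1/2}\|_F^2\le\nu^2 .$$
A plan describes a linear combination of per-task estimates, with bias controlled by $\beta$ and noise by $\nu$.

**Lemma 1.** *Every instance has a plan for $H^{1/2}$ with $\nu^2\lesssim R$ and $\beta^2\lesssim R\log(2\kappa)$. If the covariances commute, it has one with $\beta^2+\nu^2\lesssim\tilde R$.*

**Proof highlights for Theorem 2.** We sample tasks from the plan and correct the sampling error with the least noisy task at each distance scale. Dividing the budget among $\log\kappa$ scales would cost a logarithmic factor. We avoid this by splitting the error in two. One part can be corrected using five scales. The other has its own plan with polynomially smaller noise, so a second round of sampling handles it. The proofs are in Appendices A, B and D.

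## 5 Analysis of Adaptive Scheduling

When the distances are known, a scheduler has no useful source left to identify. Accordingly, Theorem 2 gives $R\asymp\tilde R$ for commuting covariances once $N\ge2\lceil\kappa\rceil(d+2)$. This fails without commutativity.

**Theorem 3.** *Let $k\ge2$ be an integer, $d=k^3$ and $\kappa=k^4$. For every sufficiently large $N$ there is an instance with*
$$R\gtrsim\frac{d}{\log d}\qquad\text{and}\qquad\tilde R\lesssim d^{2/3}.$$
*Hence $R/\tilde R\gtrsim\kappa^{1/4}/\log\kappa$.*

**Proof highlights.** Each source measures one direction accurately, with a bias of at most one. On most directions chosen in advance, these biases can imitate a parameter shift of length nearly $\sqrt d$. The adaptive scheduler uses target samples to tilt its directions toward its current error. Bounded biases cannot keep growing linearly along this tilt, so the next error has little positive correlation with the current one. Averaging then reduces the risk. The proof is in Appendix E.

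## 6 Discussion

Selecting one task is optimal up to a factor of order $\kappa$, and this factor is tight. Removing it takes logarithmically many tasks when the covariance is shared, and at least linearly many under covariate shift.

Three gaps remain:

- The two bounds in Theorem 1 differ by a factor of at most $(1+\log\gamma)^3$ when $s$ grows.
- We do not know whether the additive $\log\kappa$ in Theorem 2 is needed for non-commuting covariances.
- The instance in Theorem 3 has exponentially many sources, and we do not claim that the exponent $1/4$ is optimal.

## A Proof of the Lower Bounds in Theorems 1 and 2

Throughout the appendices, $\delta_t=\theta_t-\theta_T$. We use the standard fact that OLS on $m\ge d+2$ observations from task $t$ is unbiased, with covariance $\sigma_t^2\Sigma_t^{-1}/(m-d-1)$.

Let the covariances be diagonal and let $D_1,\dots,D_n$ partition the coordinates, with $n\le T$. For $\omega\in\{\pm1\}^d$ set $\theta_T=\tau\omega$. Each task *sees* a fixed collection of blocks: $\theta_t$ equals $\theta_T$ on these blocks and vanishes elsewhere. Define
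$$I_{tk}=\mathbf 1\{t\text{ sees }D_k\}\max_{i\in D_k}\frac{N\tau^2(\Sigma_t)_{ii}}{\sigma_t^2}.$$

**Lemma 2.** *Let $\alpha=1-s/n>0$. Suppose all these parameters lie in $\Theta(Q)$, that $\tau^2\sum_{i\in D_k}(\Sigma_T)_{ii}=G$ for all $k$, and that $\sum_{k\ne t}I_{tk}\le\alpha^2n/4$ for all $t$. Then $\tilde R_s\ge\alpha nG/4$.*

*Proof.* Draw $\omega$ uniformly. Let $n_t$ be the number of observations from task $t$, and put $p_t=\mathbb En_t/N$. Let $E_k$ be the event that task $k$ is never used. Then $\sum_k\mathbb P(E_k)\ge\alpha n$.

Fix $i\in D_k$, and halt the run when it first requests task $k$. By the chain rule, flipping $\omega_i$ changes the law of the halted run by a KL divergence of at most $2\sum_{t\ne k}I_{tk}\mathbb E_\omega n_t/N$. By Pinsker's and Jensen's inequalities, the total variation distance averaged over $\omega$ is at most
$$\varepsilon_k=\Big(\sum_{t\ne k}p_tI_{tk}\Big)^{1/2}.$$
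The halted run determines whether $E_k$ occurs, and on $E_k$ it includes the output. Therefore
$$\mathbb P(E_k,\ \operatorname{sign}\hat\theta_i=\omega_i)\le\mathbb P(E_k,\ \operatorname{sign}\hat\theta_i\ne\omega_i)+\varepsilon_k .$$
So the sign is wrong with probability at least $(\mathbb P(E_k)-\varepsilon_k)/2$. A wrong sign costs at least $\tau^2(\Sigma_T)_{ii}$, and the Bayes risk is at least $\frac G2\sum_k(\mathbb P(E_k)-\varepsilon_k)$. Cauchy–Schwarz gives $\sum_k\varepsilon_k\le\alpha n/2$. ∎

**The ladder.** Take the instance (1) with $N\ge2n(d+2)$. Its condition number is $g^{n-1}$ and its dimension is at most $2g^{n-1}$.

Divide the budget equally and estimate block $k$ by the corresponding coordinates of OLS on task $k$. That block contributes squared bias at most $g^{k-1}Q_k^2\le1$ and variance at most $2n|D_k|\sigma_k^2/N=2$. Hence $R\le3n$.

Now let task $t$ see the blocks $k\le t$. Set $G=\alpha^2g/8$ and $\tau^2=Gg^{1-n}$. For $t<n$,
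$$\|\delta_t\|^2=G\sum_{k>t}g^{1-k}\le2Gg^{-t}\le Q_t^2 .$$
Also $I_{tk}=nGg^{k-t}$ for $k\le t$, so $\sum_{k\ne t}I_{tk}\le2nG/g=\alpha^2n/4$. Lemma 2 gives
$$\tilde R_s/R\ge\alpha^3g/96 .$$

Choose $g=\lfloor(\gamma^s/2)^{1/(n-1)}\rfloor$. For every $n>s$, the worst-case ratio is then at least
$$(1-s/n)^3\,\gamma^{s/(n-1)}/384 .$$
If $g<2$, this quantity is below one, and an instance with a single task suffices.

Taking $n=s+1$ gives order $\gamma/s^3$. For $\gamma>1$, take instead $n=s+\lceil s/\log\gamma\rceil$. Then $1-s/n\ge1/(1+\log\gamma)$ and $\gamma^{s/(n-1)}\ge\gamma/e$. This proves the lower bound in Theorem 1.

**Covariate shift.** Take $n=d=2s$ sources with $\Sigma_k=I+(\kappa-1)e_ke_k^\top$ and a target with $\Sigma_T=I$. Let all $Q_t=0$, all $\sigma_t^2=N$, and $N\ge 2n(d+2)$. Estimating coordinate $k$ from source $k$ gives $R\le2n^2/\kappa$.

Apply Lemma 2 with $D_k=\{k\}$, every task seeing every block, and $G=\tau^2=1/16$. This gives $\tilde R_s\ge n/128$, so $\tilde R_s/R\ge\kappa/(512s)$. A single-task instance supplies the term $1$. ∎

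## B Proof of Lemma 1

### B.1 A van Trees inequality

Let $\zeta\in[-1,1]^d$ have independent coordinates with density $\cos^2(\pi x/2)$, and let $\xi=O\zeta$ with $O$ orthogonal. The Fisher information matrix of this prior is $\pi^2I$.

Let $\xi\mapsto\theta(\xi)\in\Theta(Q)$ be Lipschitz, with $\theta_T=A\xi$. Write $A_j$ for the columns of $A$. Fix an orthonormal basis $(e_j)$, put $a_j=H^{1/2}e_j$, and fix weights $z_j\ge0$ summing to one.

**Lemma 3.** *For any scheduler and estimator,*
$$\mathbb E\|\hat\theta-\theta_T\|_H^2\ge\frac{\big(\sum_j\sqrt{z_j}\,a_j^\top A_j\big)^2}{\pi^2+\mathbb E\sum_t(n_t/N)\,\mathcal I_t(\xi)},\qquad \mathcal I_t(\xi)=\sum_jz_j\|\partial_j\theta_t(\xi)\|^2_{C_t^{-1}}.$$

*Proof.* Let $\ell_j$ be the derivative in $\xi_j$ of the log joint density of $\xi$ and the data. Integration by parts gives $\mathbb E[(\hat\theta-\theta_T)\ell_j]=A_j$. The scheduler's factors in the density do not depend on $\xi$, and the scores of successive observations are martingale differences. Hence
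$$\mathbb E\ell_j^2=\pi^2+\mathbb E\sum_t(n_t/N)\|\partial_j\theta_t\|_{C_t^{-1}}^2.$$
Apply Cauchy–Schwarz to $\mathbb E\sum_ja_j^\top(\hat\theta-\theta_T)\cdot\sqrt{z_j}\,\ell_j$. ∎

### B.2 Duality

Let $q_t=Q_t/\Lambda$, with $\Lambda\ge1$ to be chosen. Define
$$\rho=\inf_{p,W}\ \max_{S\succeq0,\ \operatorname{tr}S=1}\ \mathbb E_p\big[q_t^2\operatorname{tr}(W_t^\top SW_t)+\|W_tC_t^{1/2}\|_F^2\big],$$
where $p$ has full support and $\mathbb E_pW_t=H^{1/2}$. There is a plan with $\beta^2=2\Lambda^2\rho$ and $\nu^2=2\rho$, so it suffices to bound $\rho$.

The objective is convex in the variables $(p_t,\,p_tW_t)_t$ and affine in $S$. By Sion's minimax theorem, for some $S$ the infimum over $(p,W)$ equals $\rho$. If the covariances are diagonal, this infimum is concave in $S$ and invariant under conjugation by diagonal sign matrices, so $S$ can be taken diagonal.

Replace $S$ by $(S+I/d)/2=\sum_jz_je_je_j^\top$, with $z_1\ge\dots\ge z_d>0$. The new infimum $\rho'$ is at least $\rho/2$.

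Put $K_{tj}=(C_t+z_jq_t^2I)^{-1}$. Minimizing over each row $W_t^\top e_j$ gives
$$\rho'=\min_p\sum_ja_j^\top(\mathbb E_pK_{tj})^{-1}a_j ,$$
with the minimum over the closed simplex. At a minimizer, set $A_j=(\mathbb E_pK_{tj})^{-1}a_j/\sqrt{z_j\rho'}$. The derivative toward each vertex of the simplex is nonnegative, so
$$\sum_j\sqrt{z_j}\,a_j^\top A_j=\sqrt{\rho'},\qquad\sum_jz_jA_j^\top K_{tj}A_j\le1\quad\text{for all }t.\tag{2}$$

Let $B_t$ have columns $B_{tj}=z_jq_t^2K_{tj}A_j$. Then $\|B_{tj}\|\le\|A_j\|$ and $A_j-B_{tj}=C_tK_{tj}A_j$. Substituting $K_{tj}=K_{tj}C_tK_{tj}+z_jq_t^2K_{tj}^2$ into (2) yields
$$\sum_jz_j\|A_j-B_{tj}\|_{C_t^{-1}}^2\le1,\qquad\|B_t\|_F\le q_t.\tag{3}$$

### B.3 Commuting covariances

Rotate so that all covariances are diagonal. Take $\Lambda=1$, $\xi=\zeta$ and $\theta_t=(A-B_t)\xi$. Each $B_t$ is diagonal, so $\|B_t\xi\|\le\|B_t\|_F\le Q_t$. By (3), $\mathcal I_t\le1$ everywhere. Lemma 3 gives $\tilde R\ge\rho'/(\pi^2+1)$.

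### B.4 General covariances

Here $\|B_t\xi\|$ may be too large, and we must truncate it.

Let $k_t$ be the number of indices with $z_jq_t^2\ge v_t$. Since $K_{tj}\succeq(v_t+z_jq_t^2)^{-1}I$, (2) implies
$$\sum_{j\le k_t}\|A_j\|^2\le2q_t^2,\qquad\sum_{j>k_t}z_j\|A_j\|^2\le2v_t.\tag{4}$$

Place $j$ in group $i\in\mathbb Z$ if $2^{i-1}<(\sum_{l\le j}\|A_l\|^2)^{1/2}\le2^i$. Choose $O$ block diagonal so that the columns of $AO$ within each group are orthogonal. Group $i$ then contributes a vector of norm at most $2^i$ to $A\xi$, for every $\zeta$.

If $k_t>0$, increase $k_t$ to the end of its group. The second bound in (4) still holds. The first bound, for the original $k_t$, and a geometric sum give $\|\sum_{j\le k_t}A_j\xi_j\|\le6q_t$.

Let $B_t'$ be $B_t$ with its first $k_t$ columns set to zero. Put $\lambda=2\sqrt{\log(2\kappa)}$ and $\Lambda=6+\lambda$. Let $\Pi_t$ be the projection onto the centered ball of radius $\lambda q_t$, and define
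$$\theta_t=\sum_{j>k_t}A_j\xi_j-\Pi_t(B_t'\xi).$$
Then $\theta_T=A\xi$ and $\|\delta_t\|\le Q_t$.

If $q_t=0$, then $\mathcal I_t\le1$ by (3). Otherwise, let $Z$ be an independent standard Gaussian vector. Hoeffding's lemma, Jensen's inequality and $\|B_t'\|_F\le q_t$ give
$$\mathbb Ee^{\|B_t'\xi\|^2/(4q_t^2)}=\mathbb Ee^{Z^\top B_t'\xi/(\sqrt2q_t)}\le\mathbb Ee^{\|B_t'^\top Z\|^2/(4q_t^2)}\le\sqrt2 .$$
So $\|B_t'\xi\|\ge\lambda q_t$ with probability at most $1/\kappa$.

Off this event, $\mathcal I_t\le1$ by (3). On it, $\|\partial_j\theta_t\|\le2\|A_j\|\mathbf 1\{j>k_t\}$, so $\mathcal I_t\le8\kappa$ by (4). Thus $\mathbb E\,\mathcal I_t\le9$. For a fixed curriculum the counts are independent of $\xi$, and Lemma 3 gives $R\ge\rho'/(\pi^2+9)$. ∎

## C Proof of the Upper Bound in Theorem 1

### C.1 Tools for both upper bounds

For a $(\beta,\nu)$-plan and any vectors $x_t$, Cauchy–Schwarz gives
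$$\|\mathbb E_p\,Q_tW_tx_t\|^2\le\beta^2\,\mathbb E_p\|x_t\|^2.\tag{5}$$

**Rules.** The *cost* of a random list of pairs $(t_i,M_i)$ is
$$\underbrace{\sup_{\|\delta_t\|\le Q_t}\Big(\mathbb E\Big\|\sum_iM_i\delta_{t_i}\Big\|^2\Big)^{1/2}}_{\text{bias}}+\underbrace{\Big(\mathbb E\Big(\sum_i\|M_iC_{t_i}^{1/2}\|_F\Big)^2\Big)^{1/2}}_{\text{noise}} .$$
Cost is subadditive under concatenation of lists. An *$s$-rule for $F$* is a list of at most $s$ pairs with $\sum_iM_i=F$. Let $c_s(F)$ be the infimal cost of such a rule. We claim that
$$R_s\le2c_s(H^{1/2})^2.\tag{6}$$

To see this, draw the list, drop zero matrices, and choose weights $\phi_i\propto\|M_iC_{t_i}^{1/2}\|_F$ summing to one. Give pair $i$ a fresh batch of $\lceil\phi_iN/2\rceil+d+1$ observations. The total is at most $N/2+s(d+2)\le N$. The OLS estimates $\hat\theta_i$ are independent, with covariances at most $2C_{t_i}/\phi_i$. The estimator $H^{-1/2}\sum_iM_i\hat\theta_i$ proves (6).

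**Pruning.** Take a plan for $H^{1/2}$ and a set $\mathcal F$ of tasks for which $E=\mathbb E_p[W_t\mathbf 1_{\mathcal F}]H^{-1/2}$ has norm at most $1/2$. Then $(I-E)^{-1}W_t\mathbf 1\{t\notin\mathcal F\}$ is a $(2\beta,2\nu)$-plan for $H^{1/2}$. It remains one after conditioning $p$ on $\mathcal F^c$ and multiplying the matrices by $p(\mathcal F^c)$.

By (5) and $H\succeq I$, this applies to $\mathcal F=\{t:Q_t>2\beta\}$. So after doubling $\beta$ and $\nu$, we may discard all tasks with $Q_t>\beta$.

**Levels.** For an integer $L\ge1$, put $g=\kappa^{1/L}$ and $r_\ell^2=\beta^2g^\ell/\kappa$. Level $0$ consists of the tasks with $Q_t\le r_0$. Level $\ell\in[L]$ consists of those with $r_{\ell-1}<Q_t\le r_\ell$. The *anchor* of a nonempty level is its task with the least $v_t$.

### C.2 Shared covariance

By Lemma 1, start from a plan with $\beta^2+\nu^2\lesssim\tilde R$.

*The bound $\kappa^{1/s}$.* Prune, take $L=s$, and merge level $0$ into level $1$. Give the anchor of level $\ell$ the matrix
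$$M_\ell=\mathbb E_p[W_t\mathbf 1\{t\in\text{level }\ell\}].$$
Since $C_t=v_tH^{-1}$, the noise is at most $\nu$.

By (5), the levels $\ell\ge2$ together have bias at most $\sqrt g\,\beta$. Their matrices sum to one of norm at most $\beta/r_1$, so $\|M_1\|\le\sqrt\kappa+\beta/r_1$. Level $1$ therefore has bias at most $\sqrt g\,\beta+\beta$. Now (6) gives $R_s\lesssim\kappa^{1/s}\tilde R$.

*The bound $d^{1/s}$.* Here $\|W_tC_t^{1/2}\|_F=\sqrt{v_t}\,\|W_tH^{-1/2}\|_F$. Pruning therefore applies to $\{t:v_t>4\nu^2\}$, and after doubling we may assume all $v_t\le\nu^2$.

Form $s$ levels as above, but using $\sqrt{v_t}$ in place of $Q_t$, with $g=d^{1/s}$ and $r_\ell^2=\nu^2g^\ell/d$. Give $M_\ell$ to the task with the least $Q_t$ in level $\ell$. By (5), the bias is at most $\beta$.

The levels $\ell\ge2$ have total noise at most $\sqrt g\,\nu$. Since $\|M_1H^{-1/2}\|_F\le\sqrt d+\nu/r_1$, level $1$ has noise at most $\sqrt g\,\nu+\nu$. Hence $R_s\lesssim d^{1/s}\tilde R$. ∎

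## D Proof of the Upper Bounds in Theorem 2

**Step 1: one task.** Let $r=\min_t\{Q_t^2+v_t\operatorname{tr}H/\kappa\}$. OLS on the minimizing task gives $R_1\le2\kappa r$.

Apply Lemma 3 in the eigenbasis of $H$, with $\xi=\zeta$, $A=\tau I$, $\tau^2=r/(2\operatorname{tr}H)$ and $z_j=H_{jj}/\operatorname{tr}H$. Then $\|\theta_T\|^2\le r/2$. Set $\theta_t=0$ if $Q_t^2\ge r/2$, and $\theta_t=\theta_T$ otherwise. In the second case $\mathcal I_t\le\tau^2\kappa/v_t\le1$.

Thus $\tilde R\gtrsim r$ and $R_1\lesssim\kappa\tilde R$. This settles $s<10$. From now on, take the plan of Lemma 1 and prune it so that all $Q_t\le\beta$.

**Step 2: an ideal anchor for level 0.** Let $f$ be the anchor of level $0$, which does not depend on $L$. We may use in its place an ideal task, with distance $0$ and noise matrix $v_fI$, at an additive cost of $2\beta$.

Indeed, take a rule for $H^{1/2}$ and merge its uses of the ideal task into one matrix $M$. Let $\Pi$ project onto the left singular vectors of $M$ with singular value above $\sqrt\kappa$. Multiply every other matrix on the left by $I-\Pi$, and replace $M$ by
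$$M'=(I-\Pi)M+\Pi H^{1/2}.$$
The matrices still sum to $H^{1/2}$. Since $\|\Pi H^{1/2}\|_F^2\le\kappa\operatorname{rank}\Pi\le\|\Pi M\|_F^2$, we have $\|M'\|_F\le\|M\|_F$, so the cost has not increased.

Also $\|M'\|\le2\sqrt\kappa$. Assigning $M'$ to the real task $f$ therefore adds no noise and at most $2\sqrt\kappa\,r_0=2\beta$ of bias. Below, $c_s$ allows the ideal anchor.

**Step 3: sampling.** Consider a $(\beta,\nu)$-plan for any matrix $F$, and let $m\ge1$. Let $P_t$ project onto the right singular vectors of $Q_tW_t$ with singular value above $\sqrt m\,\beta$. Put
$$W_t'=W_t(I-P_t),\qquad Z_t=\frac1mW_t'^\top W_t'+\frac{\beta^2}{Q_t^2}P_t ,$$
where the last term is zero if $Q_t=0$. Thus $Z_t$ is $W_t^\top W_t/m$ with its eigenvalues clipped at $\beta^2/Q_t^2$, and
$$Q_t^2Z_t\preceq\beta^2I,\qquad\mathbb E_p\operatorname{tr}(Z_tC_t)\le\nu^2/m.\tag{7}$$

Draw $t_1,\dots,t_m$ independently from $p$ and form the list $(t_i,W'_{t_i}/m)$. Its noise is at most $\nu$. Its bias vector has mean of norm at most $\beta$ by (5), and total variance at most $\beta^2$ by the truncation.

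The remainder $A=F-\frac1m\sum_iW'_{t_i}$ satisfies, for every $x$,
$$\mathbb E\|Ax\|^2\le\|\mathbb E_pW_tP_tx\|^2+\tfrac1m\mathbb E_p\|W_t'x\|^2\le x^\top(\mathbb E_pZ_t)x ,$$
where the last step uses (5).

Given $L$, let $\bar Z_\ell=\mathbb E_p[Z_t\mathbf 1\{t\in\text{level }\ell\}]$. Let $F_L$ stack the blocks $\bar Z_0^{1/2},\dots,\bar Z_L^{1/2}$ vertically. Then $\mathbb EA^\top A\preceq F_L^\top F_L$. So $A=DF_L$ almost surely, where $D=AF_L^+$ satisfies $\mathbb ED^\top D\preceq I$.

Multiplying an independent rule for $F_L$ on the left by $D$ gives a list summing to $A$. Its bias does not increase, by independence. Its noise does not increase, by Minkowski's inequality. Therefore, for every $j\ge1$,
$$c_{m+j}(F)\le2\beta+\nu+c_j(F_L).\tag{8}$$

**Step 4: correction by anchors.** Give each block of $F_L$, padded with zeros, to the anchor of its level. By (7), the squared bias is at most
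$$\sum_{\ell\ge1}r_\ell^2\|\bar Z_\ell\|\le g\,\mathbb E_pQ_t^2\|Z_t\|\le g\beta^2 .$$
The squared noise is at most $(L+1)\,\mathbb E_pv_t\operatorname{tr}Z_t\le(L+1)\kappa\nu^2/m$. With (8), this gives
$$c_{m+L+1}(F)\lesssim\kappa^{1/(2L)}\beta+\big(1+\sqrt{L\kappa/m}\big)\nu.\tag{9}$$

**Step 5: a second round.** Suppose $m\ge\sqrt\kappa$, and take $L=4$. For $\ell\ge1$, let $\Pi_\ell$ project onto the eigenvectors of $\bar Z_\ell$ with eigenvalue above $\beta^2/r_\ell^2$. Put $\Pi_0=0$. Write $F_4=F'+F''$, with blocks $\Pi_\ell\bar Z_\ell^{1/2}$ and $(I-\Pi_\ell)\bar Z_\ell^{1/2}$ respectively.

The five anchors give a rule for $F''$ with bias at most $2\beta$ and noise at most $\sqrt{5\kappa/m}\,\nu$.

For $t$ in level $\ell$, let $V_t$ have $\ell$-th block $\Pi_\ell\bar Z_\ell^{-1/2}Z_t$ and zeros elsewhere. The inverse is taken on the range of $\Pi_\ell$. Then $\mathbb E_pV_t=F'$. By (7), $Q_t^2Z_t^2\preceq\beta^2Z_t$. Hence $\mathbb E_pQ_t^2V_tV_t^\top$ is block diagonal with blocks at most $\beta^2\Pi_\ell$. Moreover, for $\ell\ge1$,
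$$V_t^\top V_t\preceq\frac{r_\ell^2}{\beta^2}Z_t^2\preceq\kappa^{1/4}Z_t .$$
Since $\kappa^{1/4}/m\le\kappa^{-1/4}$, the matrices $V_t$ form a $(\beta,\kappa^{-1/8}\nu)$-plan for $F'$.

Apply (9) to this plan with $L'=\lceil\log(2\kappa)\rceil$. We have $\kappa^{1/(2L')}\lesssim1$ and $\sqrt{L'}\kappa^{-1/8}\lesssim1$. The total number of pairs is at most $2m+L'+6\le10m$, because $L'\le2\sqrt\kappa$. Combining with (8),
$$c_{10m}(F)\lesssim\beta+\big(1+\sqrt{\kappa/m}\big)\nu.\tag{10}$$

**Conclusion.** Let $s\ge10$, $m=\lfloor s/10\rfloor$ and $F=H^{1/2}$.

If $m\ge\sqrt\kappa$, then (6), Step 2 and (10) give $R_s\lesssim\beta^2+(1+\kappa/s)\nu^2$.

If $m<\sqrt\kappa$, use (9) with $L=4$ to get $R_s\lesssim\kappa^{1/4}\beta^2+(\kappa/s)\nu^2$. In this range $\kappa^{1/4}\log(2\kappa)\lesssim\kappa/s$.

In both cases, Lemma 1 yields both upper bounds of Theorem 2. ∎

## E Proof of Theorem 3

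**The instance.** The target has $\Sigma_T=I$. For each point $w$ of a finite $\kappa^{-1/2}$-net of the unit sphere, there is a source with covariance $I+(\kappa-1)ww^\top$ and distance bound $1$. All noise variances equal $N$.

**Fixed curricula.** Take any $(\beta,\nu)$-plan for $I$. For a source with direction $w$,
$$\operatorname{tr}W_t=\operatorname{tr}\big(W_t(I-ww^\top)\big)+w^\top W_tw\le\sqrt d\,\|W_tC_t^{1/2}\|_F+Q_t\|W_t\|_F .$$
The same bound holds for the target. Taking expectations gives $d\le\sqrt d\,(\nu+\beta)$. Lemma 1 then implies $R\gtrsim d/\log d$.

**Batches.** The adaptive scheduler divides half its budget into $k$ target batches and half into $2\kappa$ source batches. We take $N$ large.

To *query* $u\in\mathbb R^d$, it spends a batch on the source $t(u)$ whose direction is nearest to $u/\|u\|$, and computes $u^\top\hat\theta$ by OLS. Since $u^\top C_{t(u)}u\le2\|u\|^2/\kappa$, the answer equals
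$$u^\top\theta_T+h(u)+\text{noise},\qquad h(u)=u^\top\delta_{t(u)} ,$$
where the noise is centered with variance $O(\|u\|^2)$. For given parameters, $h$ is a fixed function with $|h(u)|\le\|u\|$.

Given the design matrix $X$ of a target batch, OLS is Gaussian with covariance $N(X^\top X)^{-1}$. By adding Gaussian noise, we obtain
$$y\sim\mathcal N(\theta_T,\lambda^2I),\qquad\lambda^2=\max\{1,N\|(X^\top X)^{-1}\|\}.$$
For large $N$, standard inverse Wishart moments give $\mathbb E\lambda\lesssim\sqrt k$.

**The scheduler.** Let $x_1$ be OLS on the first target batch, so $\mathbb E\|x_1-\theta_T\|^2\lesssim kd$. For $i=1,\dots,k-1$:

1. Obtain $(y,\lambda)$ from a fresh target batch. Draw $a$ uniformly from $[0,1]$. Put $b=\sqrt{2-a^2}$ and $\mu=a(x_i-y)/\lambda$.
2. Draw independent $g_1,\dots,g_d\sim\mathcal N(0,I)$ and query $\mu\pm bg_j$. Let $\Delta_j$ be the difference of the two answers divided by $2b$.
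3. Put $x'=x_i+\frac1d\sum_jg_j(\Delta_j-g_j^\top x_i)$ and $x_{i+1}=(ix_i+x')/(i+1)$.

The output is $x_k$. Fewer than $2kd=2\kappa$ queries are made.

**One round.** Condition on the past, and write $\xi=x_i-\theta_T$ and $\xi'=x'-\theta_T$. With $\eta_j=\Delta_j-g_j^\top\theta_T$,
$$\xi'=\Big(I-\frac1d\sum_jg_jg_j^\top\Big)\xi+\frac1d\sum_jg_j\eta_j .$$
The first term has mean zero and second moment at most $2\|\xi\|^2$.

Given $\mu$ and $a$, the pairs $(g_j,\eta_j)$ are i.i.d., with $\mathbb E[\eta_j^2\mid g_j]\lesssim\|\mu\|^2+\|g_j\|^2$. Bessel's inequality gives $\|\mathbb Eg_j\eta_j\|^2\le\mathbb E\eta_j^2$. So the second term has conditional second moment at most
$$\mathbb E\eta_1^2+\tfrac1d\mathbb E\|g_1\|^2\eta_1^2\lesssim\|\mu\|^2+d .$$
As $\mathbb E\|\mu\|^2\le\|\xi\|^2+d$, we obtain
$$\mathbb E\|\xi'\|^2\lesssim\|\xi\|^2+d.\tag{11}$$

Next let $\bar h(z)=\mathbb Eh(z+\sqrt2Z)$ for a standard Gaussian vector $Z$. This function is smooth, and $|\bar h(z)|\le\|z\|+\sqrt{2d}$.

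Given $a$ and $\lambda$, the query $u=\mu+bg_1$ has law $\mathcal N(z,2I)$ with $z=a\xi/\lambda$. Also $\mathbb E[g_1\mid u]=b(u-z)/2$. Using the symmetry $g_1\mapsto-g_1$,
$$\mathbb E[\xi'\mid a,\lambda]=\frac{\mathbb E[g_1h(u)]}{b}=\frac{\mathbb E[(u-z)h(u)]}2=\nabla\bar h(a\xi/\lambda).$$
Averaging over $a$ integrates this gradient along a segment:
$$\mathbb E\,\xi^\top\xi'=\mathbb E\big[\lambda\big(\bar h(\xi/\lambda)-\bar h(0)\big)\big]\le\|\xi\|+O(\sqrt{kd}).\tag{12}$$

**Summing the rounds.** Put $V_i=i^2\,\mathbb E\|x_i-\theta_T\|^2$, so that $V_{i+1}=\mathbb E\|i\xi+\xi'\|^2$. Use (11), (12) and $2i\|\xi\|\le\|\xi\|^2+i^2$, noting that $i\le\sqrt{kd}$. For a universal $C$,
$$V_{i+1}\le(1+C/i^2)V_i+C\big(i\sqrt{kd}+d\big).$$
The product $\prod_i(1+C/i^2)$ is bounded, so $V_k\lesssim kd+k^2\sqrt{kd}$. Therefore
$$\tilde R\lesssim\frac dk+\sqrt{kd}=2d^{2/3}.\qquad∎$$

## F Proof of Proposition 1

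We may assume that the risk is finite. Let $X_t$ be the whitened design matrix of task $t$, with $n_t$ rows, and let $\omega_t$ be its weight. Put $M_t=\omega_t(\sum_u\omega_uX_u^\top X_u)^{-1}X_t^\top$. Then
$$H^{1/2}(\hat\theta-\theta_T)=\sum_tM_tX_tH^{1/2}\delta_t+\sum_tM_t\epsilon_t .$$
By rotation invariance, $\mathbb EM_tX_t=w_tI$, where $w_t\ge0$ and $\sum_tw_t=1$.

Cauchy–Schwarz gives $(w_td)^2\le n_td\,\mathbb E\|M_t\|_F^2$. The noise therefore contributes at least
$$d\sum_{t:n_t>0}\frac{\sigma_t^2w_t^2}{n_t}\ge\frac dN\Big(\sum_tw_t\sigma_t\Big)^2.$$

Take every $\delta_t$ to be $Q_t$ times the same top unit eigenvector of $H$. By Jensen's inequality, the risk is at least
$$\|H\|\Big(\sum_tw_tQ_t\Big)^2+\frac dN\Big(\sum_tw_t\sigma_t\Big)^2\ \ge\ \frac12\min_t\Big\{\|H\|Q_t^2+\frac{d\sigma_t^2}N\Big\}.$$
OLS on the minimizing task shows that $R_1$ is at most twice this minimum. ∎
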